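\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{\sc Theorem}
\newtheorem{lemma}[thm]{Lemma}

\def\wh{\widehat}
\def\wt{\widetilde}
\def\eps{\varepsilon}
\def\PP{\mathbb P}
\def\1{\mathbf 1}

\begin{document}

\title[Oracle inequalities for the mean in functional data]{A short proof of the oracle inequalities for thresholded estimators of the mean in functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of the oracle inequalities of Bunea, Wegkamp and Ivanescu (2009) for estimating the mean of a stochastic process by thresholded least squares with estimated levels. The argument requires one inequality per coefficient: the noise must fit into the two gaps that separate the oracle's level, the estimator's level and the error bound. Hard and soft thresholding are treated together, with the original constants, under second moments only and uniformly in the mean. The positive constant by which the original proof inflates the levels becomes unnecessary, so the estimators used in practice are covered as well. The same argument yields the adaptive confidence bands.
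\end{abstract}

\maketitle

\section{Introduction}

This note concerns the recovery of a mean function from noisy, discretely sampled curves. Let $Z_1,Z_2,\ldots$ be independent copies of a centered process on $[0,1]$ with finite variance at each point. For an unknown function $f$ and fixed times $t_1,\ldots,t_m$, the data are
\begin{equation}\label{model}
Y_{ij}=f(t_j)+Z_i(t_j)+\eps_{ij},\qquad 1\le i\le n,\quad 1\le j\le m .
\end{equation}
The errors $\eps_{ij}$ are independent of each other and of the processes. They are centered, with variance $\sigma_\eps^2<\infty$, and their laws do not depend on $i$.

Bunea, Wegkamp and Ivanescu (2009), henceforth BWI, expand the data in an orthonormal basis and threshold each coefficient at its own estimated level. Their main result, Theorem 1, bounds the distance from the hard threshold estimator to an oracle that keeps only the large coefficients of $f$. The bound holds with a prescribed asymptotic probability, and only the large coefficients contribute to it. Their Theorem 2 is the version for soft thresholding, and their Theorems 5 and 6 give the corresponding confidence bands.

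Our contribution has two parts: (1) we prove the oracle inequalities by one short argument, which also gives the bands; (2) we allow the inflation constant $\delta$ in the levels to be zero. BWI take $\delta=0$ in their simulations but require $\delta>0$ in these four theorems. Their Theorems 3 and 4 are separate statements about expected loss, which we neither use nor discuss.

We first recall the existing proof, which is elementary but has several stages. It traps the estimated level $\wh r_k$ between two deterministic levels $r_k$ and $\bar r_k$, and separately bounds the noise by $r_k$. The trapping is what requires $\delta>0$. For the hard rule, it then splits the error into a noise term and a difference of indicators, and examines the ways in which the estimator and the oracle can disagree. The soft rule receives a second proof, with an analysis of signs, and each band receives a further one.

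We use the same limit theorems but need none of these stages. Consider the three numbers
\[
r_k,\qquad 2\wh r_k,\qquad 3\bar r_k ,
\]
which are the level of the oracle, the level of the estimator and the desired error bound. If the noise fits into the first gap, a small coefficient is estimated by zero. If it fits into the second, a large coefficient is estimated accurately enough. Each gap is asymptotically at least $r_k$, and $r_k$ is a normal quantile of the noise. One never has to determine whether the estimator keeps a large coefficient, or on which side of $r_k$ the estimate $\wh r_k$ falls.

Several ingredients come from earlier work. Arguing on an event where the threshold dominates the noise goes back to Donoho and Johnstone (1994) and Donoho (1995). Rigollet and H\"utter (2023, Chapter 2) give a textbook high probability bound of this kind, for sub-Gaussian noise of known scale. The two properties of a threshold rule that we use are among those of Rothman, Levina and Zhu (2009); see also Antoniadis and Fan (2001). Cai and Liu (2011) combine them with estimated, entry-dependent levels in covariance estimation, under stronger moment conditions. The bound of the error by the noise plus the threshold is standard [see, e.g., Abramovich, Benjamini, Donoho and Johnstone (2006)]. What we add is the choice of event, which reduces the theorems of BWI to these two properties and removes the need for $\delta$. The later article of Bunea, Ivanescu and Wegkamp (2011) treats a different model, with Gaussian curves observed at random times. Our comparisons and theorem numbers refer only to the 2009 paper.

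Sections 2.1 and 2.2 set up the notation and the estimators. Section 2.3 states the oracle inequalities and Section 2.4 the confidence bands. The Appendix contains the proofs; the main theorem needs only Lemma \ref{lem} and Section A.1.

\section{Methodology}

\subsection{Preliminaries}

We measure errors in the norms
\[
\|g\|_{m,\infty}=\max_{1\le j\le m}|g(t_j)|,\qquad
\|g\|_{m,2}=\Big\{\frac1m\sum_{j=1}^m g^2(t_j)\Big\}^{1/2},
\]
and fix functions $\phi_1,\ldots,\phi_m$ that are orthonormal for the second one. The coefficients of $f$, of the $i$-th observed curve and of the average curve are
\[
\mu_k=\frac1m\sum_{j=1}^m f(t_j)\phi_k(t_j),\qquad
\wh\mu_{i,k}=\frac1m\sum_{j=1}^m Y_{ij}\phi_k(t_j),\qquad
\wh\mu_k=\frac1n\sum_{i=1}^n\wh\mu_{i,k}.
\]
For $n\ge2$, define $v_k\ge0$ and $S_k\ge0$ by
\[
v_k^2=\operatorname{Var}(\wh\mu_{1,k}),\qquad
S_k^2=\frac1{n-1}\sum_{i=1}^n(\wh\mu_{i,k}-\wh\mu_k)^2 .
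\]
In the notation of BWI, $v_k^2=\sigma_k^2+\sigma_\eps^2/m$.

We say that a statement holds \emph{with uniform asymptotic probability at least $1-\alpha$} if
\[
\liminf_{n\to\infty}\ \inf_f\ \PP(\text{the statement holds})\ge1-\alpha .
\]
As in BWI, the infimum is over all mean functions, while $m$, the basis and the laws of the process and the errors stay fixed.

\subsection{Threshold-type estimators}

A \emph{threshold rule} is a measurable function $T_\lambda(x)$ of $\lambda\ge0$ and $x\in\mathbb R$ such that
\begin{equation}\label{rule}
T_\lambda(x)=0\ \text{ if } |x|<\lambda,\qquad
|T_\lambda(x)-x|\le\lambda\ \text{ for all } x .
\end{equation}
The hard rule $H_\lambda(x)=x\1\{|x|\ge\lambda\}$ and the soft rule $\operatorname{sgn}(x)(|x|-\lambda)_+$ both qualify. Each sends $(-\lambda,\lambda)$ to zero, and they move the other points by $0$ and by $\lambda$, respectively.

Given levels $\lambda=(\lambda_1,\ldots,\lambda_m)$, the estimator and the oracle are
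\[
\wh f^{\,T}_{(\lambda)}=\sum_{k=1}^m T_{\lambda_k}(\wh\mu_k)\phi_k,\qquad
\bar f_{(\lambda)}=\sum_{k=1}^m H_{\lambda_k}(\mu_k)\phi_k .
\]
We write $\wh f_{(\lambda)}$ for the hard and $\wt f_{(\lambda)}$ for the soft threshold estimator.

Let $0<\alpha<1$ and $\delta\ge0$. Let $z>0$ be the upper $\alpha/(2m)$ quantile of the standard normal law, and put $c_n=z/\sqrt n$. The levels of BWI are
\begin{align*}
r_k&=c_nv_k, & \wh r_k&=c_n(S_k+\delta),\\
\bar r_k&=c_n(v_k+2\delta), & \wt r_k&=c_n(S_k+3\delta).
\end{align*}
The last one enters only the confidence bands.

\subsection{Oracle inequalities}

For $\delta>0$, the following result is Theorem 1 of BWI when $T$ is the hard rule, and their Theorem 2 when $T$ is the soft rule.

\begin{thm}\label{oracle}
Let $m\ge1$, $0<\alpha<1$ and $\delta\ge0$, and let $T$ be a threshold rule. With uniform asymptotic probability at least $1-\alpha$, both
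\begin{align*}
\|\wh f^{\,T}_{(2\wh r)}-\bar f_{(r)}\|_{m,\infty}
&\le 3\max_{1\le k\le m}\|\phi_k\|_\infty\sum_{k=1}^m\bar r_k\1\{|\mu_k|\ge r_k\},\\
\|\wh f^{\,T}_{(2\wh r)}-\bar f_{(r)}\|_{m,2}
&\le 3\Big(\sum_{k=1}^m\bar r_k^2\,\1\{|\mu_k|\ge r_k\}\Big)^{1/2}.
\end{align*}
\end{thm}

\noindent{\it Remark.} The event used by BWI cannot give the case $\delta=0$. Its condition $r_k\le\wh r_k\le\bar r_k$ then reads $S_k=v_k$, which has probability zero for nondegenerate Gaussian data.

\subsection{Confidence bands}

The half-widths of the bands are multiples of
\begin{equation}\label{width}
B_j=\sum_{k=1}^m\wt r_k\,|\phi_k(t_j)|\,\1\{|\wh\mu_k|\ge\wh r_k\}.
\end{equation}
Parts (1) and (2) below correspond to Theorem 5 of BWI, and part (3) to their Theorem 6.

\begin{thm}\label{bands}
Let $m\ge1$, $0<\alpha<1$ and $\delta\ge0$. With uniform asymptotic probability at least $1-\alpha$, for all $1\le j\le m$ the value $\bar f_{(2\bar r)}(t_j)$ lies in each of the closed intervals
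\begin{enumerate}
\item $\wh f_{(\wh r)}(t_j)\pm3B_j$;
\item $\wh f_{(\wh r)}(t_j)\pm B_j$, provided that $|\mu_k|\ge2\bar r_k$ whenever $\mu_k\ne0$;
\item $\wt f_{(\wh r)}(t_j)\pm2B_j$.
\end{enumerate}
\end{thm}

\noindent{\it Remark.} The indicator in (\ref{width}) is the one in BWI's definition of the estimator and in their formula for the average width. Their Theorems 5 and 6 are printed with a strict inequality instead. The remark after the proof deals with this difference.

\appendix
\section{Proofs}

All the probability is in the following lemma.

\begin{lemma}\label{lem}
Let $h_1,\ldots,h_m$ be continuous functions on $[0,\infty)$, not depending on $n$ or $f$, with $h_k(v_k)\ge v_k$. With uniform asymptotic probability at least $1-\alpha$,
\[
|\wh\mu_k-\mu_k|\le c_nh_k(S_k)\qquad\text{for all } 1\le k\le m .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem}.}
By (\ref{model}), the variables $\wh\mu_{i,k}-\mu_k$, $i\ge1$, are i.i.d.\ and centered, and do not involve $f$. Their sample mean and standard deviation are $\wh\mu_k-\mu_k$ and $S_k$, so the event is the same for every $f$. If $v_k=0$, both vanish almost surely and the $k$-th inequality holds. If $v_k>0$, then $h_k(S_k)\to h_k(v_k)$ by the law of large numbers. By the central limit theorem and Slutsky's lemma, the probability that the $k$-th inequality fails therefore tends to
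\[
\PP\{v_k|N|>z\,h_k(v_k)\}\le\PP\{|N|>z\}=\alpha/m,
\]
where $N$ is standard normal. Sum over $k$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{oracle}}

We work on the event that, for all $k$,
\begin{equation}\label{gaps}
|\wh\mu_k-\mu_k|\le\min\{\,2\wh r_k-r_k,\ 3\bar r_k-2\wh r_k\,\}.
\end{equation}
Lemma \ref{lem} applies to it, with $h_k(s)=\min\{2s-v_k+2\delta,\ 3v_k-2s+4\delta\}$ and $h_k(v_k)=v_k+2\delta$. Let $d_k=T_{2\wh r_k}(\wh\mu_k)-H_{r_k}(\mu_k)$. By (\ref{rule}) and (\ref{gaps}):
\begin{itemize}
\item if $|\mu_k|<r_k$, then $|\wh\mu_k|<2\wh r_k$, so both terms of $d_k$ are zero;
\item if $|\mu_k|\ge r_k$, then $|d_k|=|T_{2\wh r_k}(\wh\mu_k)-\mu_k|\le2\wh r_k+|\wh\mu_k-\mu_k|\le3\bar r_k$.
\end{itemize}
The theorem follows, because $\wh f^{\,T}_{(2\wh r)}-\bar f_{(r)}=\sum_kd_k\phi_k$ has $\|\cdot\|_{m,\infty}$ norm at most $\max_k\|\phi_k\|_\infty\sum_k|d_k|$ and $\|\cdot\|_{m,2}$ norm equal to $(\sum_kd_k^2)^{1/2}$. \hfill$\blacksquare$

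\subsection{Proof of Theorem \ref{bands}}

This time we use the gaps between $\wh r_k$, $2\bar r_k$ and $\wh r_k+2\wt r_k$, and work on the event that, for all $k$,
\begin{equation}\label{gaps2}
|\wh\mu_k-\mu_k|\le\min\{\,2\bar r_k-\wh r_k,\ \wh r_k+2\wt r_k-2\bar r_k\,\}.
\end{equation}
Lemma \ref{lem} applies with $h_k(s)=\min\{2v_k-s,\ 3s-2v_k\}+3\delta$. Averaging the two bounds gives $|\wh\mu_k-\mu_k|\le\wt r_k$. Note also that $\wh r_k\le\wt r_k$. We compare the $k$-th coefficients of $\wh f_{(\wh r)}$ and $\wt f_{(\wh r)}$ with the target $H_{2\bar r_k}(\mu_k)$.

If $|\wh\mu_k|<\wh r_k$, then $|\mu_k|<2\bar r_k$ and all three are zero. If $|\wh\mu_k|\ge\wh r_k$, there are two possibilities.
\begin{itemize}
\item The target equals $\mu_k$. Then the hard rule errs by at most $\wt r_k$, and the soft rule by at most $\wh r_k+\wt r_k\le2\wt r_k$.
\item We have $0<|\mu_k|<2\bar r_k$, which is excluded in part (2). Then the target is zero, and (\ref{gaps2}) gives $|\wh\mu_k|\le\wh r_k+2\wt r_k$. The two errors are $|\wh\mu_k|\le3\wt r_k$ and $|\wh\mu_k|-\wh r_k\le2\wt r_k$.
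\end{itemize}
Multiply by $|\phi_k(t_j)|$ and sum over $k$. \hfill$\blacksquare$

\medskip

Lemma \ref{lem} also applies to the minimum of the four gaps in (\ref{gaps}) and (\ref{gaps2}). Hence the two theorems hold jointly at the same level $1-\alpha$.

\medskip

\noindent{\it Remark.} A strict inequality in (\ref{width}) changes $B_j$ only if there is a tie $|\wh\mu_k|=\wh r_k$. When $v_k>0$, a tie forces one of the two variables $\sqrt n(\wh\mu_k-\mu_k\pm\wh r_k)$ to equal the constant $-\sqrt n\mu_k$. These variables do not involve $f$ and have nondegenerate normal limits. Their distribution functions thus converge uniformly, and the probability of a tie tends to zero uniformly in $f$.

When $v_k=0$, a tie means that $|\mu_k|=c_n\delta$. For $\delta=0$ the affected term of $B_j$ is zero. For $\delta>0$ such a tie is excluded in part (2), causes no error in part (3), and occurs for at most one $n$ when $f$ is fixed.

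The strict versions therefore hold for every $f$. They also hold uniformly in $f$, except for part (1) when $\delta>0$ and some $v_k=0$. That exception is unavoidable: with $m=1$, $\phi_1=1$, $v_1=0$ and $\mu_1=c_n\delta$, the strict band is the single point $c_n\delta$, while its target is zero.

\begin{thebibliography}{99}

\bibitem{ABDJ} Abramovich, F., Benjamini, Y., Donoho, D. L. and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. {\it Ann. Statist.} {\bf 34}, 584--653.

\bibitem{AF} Antoniadis, A. and Fan, J. (2001). Regularization of wavelet approximations. {\it J. Amer. Statist. Assoc.} {\bf 96}, 939--967.

\bibitem{BIW} Bunea, F., Ivanescu, A. E. and Wegkamp, M. H. (2011). Adaptive inference for the mean of a Gaussian process in functional data. {\it J. R. Stat. Soc. Ser. B} {\bf 73}, 531--558.

\bibitem{BWI} Bunea, F., Wegkamp, M. H. and Ivanescu, A. E. (2009). Adaptive inference for the mean of a stochastic process in functional data. arXiv:0905.3091.

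\bibitem{CL} Cai, T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. {\it J. Amer. Statist. Assoc.} {\bf 106}, 672--684.

\bibitem{D} Donoho, D. L. (1995). De-noising by soft-thresholding. {\it IEEE Trans. Inform. Theory} {\bf 41}, 613--627.

\bibitem{DJ} Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. {\it Biometrika} {\bf 81}, 425--455.

\bibitem{RH} Rigollet, P. and H\"utter, J.-C. (2023). {\it High-Dimensional Statistics}. Lecture notes, arXiv:2310.19244.

\bibitem{RLZ} Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. {\it J. Amer. Statist. Assoc.} {\bf 104}, 177--186.

\end{thebibliography}

\end{document}
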